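# A Chebyshev pseudo-spectral method for optimal control of Burgers' equation that converges uniformly in the viscosity

Claude

*Autonomous unpublished manuscript*

**Abstract.** An indirect space–time Chebyshev pseudo-spectral method is constructed for the distributed control of the one-dimensional Burgers' equation with homogeneous Dirichlet conditions. The adjoint is split into two parts, and the relation between state and flux is imposed as a complementarity condition at the nodes. No artificial viscosity is added. The data are assumed bounded, and the target has uniformly bounded variation in space. The algebraic system is solvable for every degree $N\ge2$. For any preassigned $\gamma\in(0,1)$, global minimizers of the discrete cost are optimal for the original problem up to $CN^{-\gamma}\log N$, with $C$ independent of the viscosity $\nu\in[0,1]$. No method with polynomial controls can have an exponent larger than one on this class of data. For fixed $\nu>0$ there are no spurious limits, and convergence to a smooth nondegenerate solution is faster than any power of $N$. The discrete problem can be taken convex for the zero target, but is not claimed to be convex otherwise.

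## 1 Introduction

Burgers' equation is the simplest model in which nonlinear convection competes with diffusion, and its optimal control is a standard test for methods of flow control. Two difficulties arise. The problem is in general not convex, so a solution of the optimality system need not be optimal. Moreover, for small viscosity the state develops thin layers, which become shocks in the limit.

Volkwein [21] established optimality conditions for the distributed problem. Tröltzsch and Volkwein [20] proved local convergence of an SQP method under a second-order condition. Trélat, Zeng and Zhang [19] proved uniqueness for small data in their study of the turnpike property. Marburger and Pinnau [13] analyzed a particle method, and Davies et al. [5] combined Radau collocation with finite elements. Castro, Palacios and Zuazua [4] treated convergence of discrete minimizers for dissipative difference schemes, with the initial state as control. For spectral methods small viscosity is a real obstacle. The unmodified Fourier method fails after shocks form [2], and the usual remedy is Tadmor's spectral viscosity [18].

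Mohammadizadeh, Tehrani and Noori Skandari [15] applied the Chebyshev pseudo-spectral (CPS) method to the optimality system in time and space simultaneously. Their convergence theorem concerns a relaxed system and assumes that the discrete solutions have a uniformly convergent subsequence. It gives no rate and does not show that the limit is optimal. This raises the question whether an indirect space–time CPS method can converge to the optimal control under assumptions on the data alone, even when the layers are not resolved.

We show that it can, after the nodal equations are modified. The closest earlier idea is Brenier's concave dual formulation of initial value problems [3], which Vorotnikov [22] has used with weights in time. Kouskiya and Acharya [10] computed Burgers solutions from a related formulation. Mirebeau and Stampfli [14] proved convergence of a second-order discretization of Brenier's formulation, without control. Korda, Henrion and Lasserre [9] used moment relaxations for Burgers control.

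Put $\varepsilon_N=N^{-\gamma}\log N$. For bounded data, a target of uniformly bounded variation in $x$, and any horizon, control region and regularization parameter, we prove the following.

- The algebraic system always has a solution (Theorem 1).
- Global minimizers of the discrete cost are $C\varepsilon_N$-optimal, uniformly for $0\le\nu\le1$ (Theorem 3). The exponent cannot exceed one (Example 1).
- For $\nu>0$, every solution of the system is stationary up to $C(\varepsilon_N/\nu)^{1/2}$ (Theorem 4).

Spectral accuracy is retained at smooth nondegenerate solutions for fixed $\nu>0$ (Theorem 5). We know of no earlier viscosity-uniform error estimate for a spectral discretization of this control problem.

Section 2 states the problem and Section 3 splits its optimality conditions. Section 4 defines the method, and Section 5 contains the error analysis. Examples and conclusions follow in Sections 6 and 7.

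## 2 Optimal control problem of Burgers' equation

Let $\Omega=(a,b)$, $\ell=b-a$ and $Q=(0,T)\times\Omega$. Let $\chi$ be the indicator of a measurable control region $\omega\subset\Omega$, and let $\alpha>0$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the product and norm of $L^2(Q)$. The problem is to minimize

$$J(u)=\tfrac12\|y-z\|^2+\tfrac\alpha2\|u\|^2 \tag{1}$$

subject to

$$y_t+yy_x-\nu y_{xx}=F,\qquad y(t,a)=y(t,b)=0,\qquad y(0,\cdot)=y_0, \tag{2}$$

where $F=f+\chi u$. Throughout we assume

$$0\le\nu\le1,\qquad \|y_0\|_\infty,\ \|f\|_\infty,\ \|z\|_\infty,\ \operatorname*{ess\,sup}_t\operatorname{TV}z(t,\cdot)\ \le B. \tag{3}$$

We use the following standard facts. For $\nu>0$ and $F\in L^2(Q)$, problem (2) has a unique weak solution $y[F]$, which depends smoothly on $(\nu,F)$, and an optimal control exists [21]. The maximum principle gives $\|y\|_\infty\le\|y_0\|_\infty+T\|F\|_\infty$. The map $(y_0,F)\mapsto y(t)$ is nonexpansive in the $L^1$ norms.

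For $\nu=0$ and bounded $F$, $y[F]$ denotes the entropy solution, which is the $L^2(Q)$ limit of the viscous solutions. This is proved in [1] for regular data, and extends to bounded data by the two preceding estimates.

Let $H^{1,2}=H^1(0,T;L^2(\Omega))\cap L^2(0,T;H^2(\Omega))\subset C(\bar Q)$. Let $X$ consist of its elements that vanish at $x=a$, $x=b$ and $t=T$. Put

$$\mathcal Ar=r_t+\nu r_{xx},\qquad \Gamma_F(r)=\int_\Omega y_0\,r(0,\cdot)\,dx+(F,r).$$

The state satisfies

$$(y,\mathcal Ar)+\tfrac12(y^2,r_x)+\Gamma_F(r)=0,\qquad r\in X. \tag{4}$$

Whenever translations or convolutions occur, states, sources, targets and adjoints are extended in $x$ to $2\ell$-periodic functions that are odd about $a$ and $b$. The equations then hold on the whole line.

Except in Theorem 5, constants $C$ are **independent of $N$ and $\nu$**. They depend only on $T,\ell,\alpha,B$, on $\gamma$ and the mollifiers of Section 4, and on any bounds named in the statement.

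Let $G_t=e^{\nu t\partial_x^2}$ act on $2\ell$-periodic functions.

**Lemma 1.** *Let $0\le s\le\tau\le1$, $\tau>0$, and $r,r'\in\{1,\infty\}$. Then $\|G_{t+s}-G_t\|_{L^r\to L^r}\le\min\{2,\tau/t\}$. If $h_t-\nu h_{xx}=g$ on $(0,T+1)$ and $h(0)=0$, then*

$$\|h(\cdot+s)-h\|_{L^{r'}(0,T+1-s;L^r)}\le C\tau\log(2/\tau)\,\|g\|_{L^{r'}(0,T+1;L^r)}.$$

*The same holds for the backward equation with zero final value.*

*Proof.* The time derivative of the heat kernel has $L^1$ norm at most $1/t$ for every $\nu>0$, and $G_t$ is the identity for $\nu=0$. This gives the first bound. The second follows from Duhamel's formula and Young's inequality in time, because $\tau+\int_0^{T+1}\min\{2,\tau/t\}\,dt\le C\tau\log(2/\tau)$. ∎

## 3 Optimality conditions

For $\nu>0$ we have $\nabla J(u)=\alpha u+\chi p$, where $p\in X$ solves

$$\mathcal Ap+y(1+p_x)=z. \tag{5}$$

The optimality system consists of (2), (5) and $\alpha u+\chi p=0$. In particular, optimal controls are bounded. For all $\nu\in[0,1]$ we therefore minimize over $L^\infty(Q)$, and we call the infimum $J^*$.

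The method rests on writing $1+p_x$ as a difference of two nonnegative functions, each obtained from an equation like (5).

**Definition 1.** A pair $(\theta,\zeta)$ is *admissible* if $\theta(t)=\theta_T+\kappa(T-t)$ with $\theta_T\ge1$ and $\kappa\ge0$, and the odd periodic extension of $\zeta\in L^\infty(Q)$ satisfies $\zeta_x\le\kappa$ in distributions. For such a pair, put

$$E(F)=\int_Q\Big(\frac\theta2\,y[F]^2-\zeta\,y[F]\Big).$$

Admissibility implies that $|\zeta|\le\kappa\ell$ and that $\zeta(t,\cdot)$ has variation at most $4\kappa\ell$ over a period.

The derivative of the zero extension of $z(t,\cdot)$ has a Jordan decomposition $\mu_t^+-\mu_t^-$. Both measures live on $[a,b]$ and have the same mass $m_t\le 3B/2$. Define

$$\zeta_1=m_t\frac{x-a}{\ell}-\mu_t^-([a,x]),\qquad \zeta_2=m_t\frac{x-a}{\ell}-\mu_t^+([a,x]).$$

If $z$ is $B$-Lipschitz on $\bar Q$ and vanishes at $x=a,b$, one may take $\zeta_1=z$, $\zeta_2=0$ instead. We call this the *Lipschitz option*. In both cases put

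$$\kappa=1+B+2B/\ell,\qquad \theta_2=1+\kappa(T-t),\qquad \theta_1=\theta_2+1.$$

The pairs $(\theta_k,\zeta_k)$ are admissible, with $(\zeta_k)_x\le\kappa-1$ and $\zeta_1-\zeta_2=z$. Hence

$$J(u)=E_1(f+\chi u)-E_2(f+\chi u)+\tfrac12\|z\|^2+\tfrac\alpha2\|u\|^2. \tag{6}$$

The positivity argument in the next lemma is of the type used in Evans' adjoint method [6].

**Lemma 2.** *Let $\nu>0$, let $F$ be bounded, and let $(\theta,\zeta)$ be admissible. Let $p=\nabla E(F)\in X$ be the solution of*

$$\mathcal Ap+y\rho=\zeta,\qquad \rho=\theta+p_x. \tag{7}$$

*Then $\rho\ge0$ and*

$$E(F)=\Gamma_F(p)-\tfrac12(y^2,\rho). \tag{8}$$

*For $v\in L^2(Q)$ and $w=y'[F]v$,*

$$0\le E''(F)[v,v]=(\rho,w^2)\le\frac{\ell\,\theta(0)}{2\nu}\|v\|_{L^1(Q)}^2. \tag{9}$$

*Proof.* Taking $r=p$ in (4) gives (8).

Let $L=\partial_t+y\partial_x-\nu\partial_x^2$. For $g\in L^2(Q)$, let $S\in H^{1,2}$ solve $LS=g$ with $S(0)=0$ and $S_x=0$ at $x=a,b$. Then $S_x$ solves the linearization of (2) with source $g_x$. By (7), $(\theta y-\zeta,S_x)=-(g,p_x)$. Consequently

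$$(\rho,g)=(\theta,g-yS_x)+(\zeta,S_x)=\theta_T\int_\Omega S(T)\,dx+\int_Q(\kappa S+\zeta S_x)=:\Lambda(S).$$

By admissibility, the linear functional $\Lambda$ is nonnegative on nonnegative functions. Also $\Lambda(1)=\ell\theta(0)$. Since $g\ge0$ implies $S\ge0$, we obtain $\rho\ge0$.

The second derivative of the state solves the linearized equation with source $-(w^2)_x$. Thus $E''[v,v]=(\rho,w^2)=\Lambda(S)$, where now $g=w^2$.

Let $A$ solve the same Neumann problem with right side $\int_a^xv$, and put $M(t)=\int_0^t\|v(s)\|_{L^1}ds$. Then $A_x=w$ and $|A|\le M$, so

$$L(2\nu S+A^2)=2A\int_a^xv\le(M^2)'.$$

The maximum principle gives $2\nu S\le M(T)^2$, which proves (9). ∎

Since $\rho\ge0$ and $\int_\Omega\rho\,dx=\ell\theta$, we have for every $t$

$$|p|\le\ell\theta(0),\qquad \|p_x(t)\|_{L^1}\le2\ell\theta(0). \tag{10}$$

Moreover, $\mathcal Ap=\zeta-y\rho$ is bounded in $L^\infty(0,T;L^1)$ in terms of $\theta(0)$ and $\|F\|_\infty$. Extend $p$ by zero for $t>T$. Lemma 1 then gives

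$$\|p(t+s,\cdot+\xi)-p(t,\cdot)\|_{L^1}\le C\tau\log(2/\tau),\qquad 0\le s\le\tau,\ |\xi|\le\tau\le1. \tag{11}$$

**Corollary 1.** *For every $\nu\in[0,1]$ there is an optimal control $\bar u$ with $\|\bar u\|_\infty\le C$.*

*Proof.* For $\nu>0$, apply (10) to $\bar u_\nu=-\chi(p_1-p_2)/\alpha$. By (11) these controls are precompact in $L^2(Q)$. Let $\bar u_\nu\to\bar u_0$ along a sequence $\nu\to0$. The facts of Section 2 give $J_0(\bar u_0)=\lim J_\nu(\bar u_\nu)\le\lim J_\nu(u)=J_0(u)$ for every bounded $u$. ∎

## 4 CPS method with complementarity conditions

Let $N\ge2$. Let $\mathbb P_N$ be the polynomials of degree at most $N$ in each variable, and put $X_N=X\cap\mathbb P_N$. The *nodes* are the Chebyshev–Gauss–Lobatto (CGL) points of order $3N$:

$$t_i=T\sin^2\frac{\pi i}{6N},\qquad x_j=a+\ell\sin^2\frac{\pi j}{6N},\qquad 0\le i,j\le3N.$$

Let $\langle g,h\rangle$ be the Clenshaw–Curtis approximation of $(g,h)$ on these nodes. Write $\langle g\rangle=\langle g,1\rangle$ and $\|g\|_N^2=\langle g,g\rangle$. The weights are positive [8], and the rule is exact on $\mathbb P_{3N}$.

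Fix $\gamma\in(0,1)$, and put $\delta=N^{-\gamma}$ and $\varepsilon_N=\delta\log N$. Fix probability densities $\eta_1\in C_c^\infty(0,1)$ and $\eta_2\in C_c^\infty(-1,1)$, with $\eta_2$ even. Define

$$g^\delta(t,x)=\iint g(t+\delta s,x+\delta\xi)\,\eta_1(s)\eta_2(\xi)\,ds\,d\xi.$$

Targets are extended by zero for $t>T$. The *nodal target* $\zeta^N$ consists of the nodal values of $\zeta^\delta$. With the Lipschitz option, the values of $\zeta$ itself are used. In both cases, at the nodes,

$$|\zeta^N-\zeta^\delta|\le C_0\beta,\qquad \beta:=\delta+1-(\mathbf 1_{t<T})^\delta. \tag{12}$$

Note that $\int_Q\beta\le C\delta$.

The unknowns are $q_1,q_2\in X_N$, nodal states $Y_1,Y_2$ and nodal fluxes $\phi_1,\phi_2$. The control is

$$u^N=-\chi(q_1-q_2)/\alpha. \tag{13}$$

With $F=f+\chi u^N$, we require for $k=1,2$

$$\begin{aligned}
&\mathcal Aq_k+Y_k(\theta_k+\partial_xq_k)=\zeta_k^N&&\text{at the nodes},\\
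&\langle Y_k,\mathcal Ar\rangle+\langle\phi_k,r_x\rangle+\Gamma_F(r)=0&&\text{for all }r\in X_N,\\
&\min\{\theta_k+\partial_xq_k,\ \phi_k-\tfrac12Y_k^2\}=0&&\text{at the nodes}.
\end{aligned}\tag{14}$$

The first line collocates (7) and the second discretizes (4). The third takes the place of $\phi_k=Y_k^2/2$. The data $y_0,f,\chi$ enter through finitely many polynomial moments, which we take to be exact.

If $z=0$, then (6) also holds with $\theta_1=1$, $\zeta_1=0$ and $E_2=0$. We may then set $q_2=0$ and keep only $k=1$. We call this the *reduced scheme*. All results below apply to it, except Theorem 4(i).

**Lemma 3.** *For $P\in\mathbb P_N$,*

$$C^{-1}\langle|P|\rangle\le\|P\|_{L^1(Q)}\le C\langle|P|\rangle,\qquad \sup_t\|P(t,\cdot)\|_{L^1}\le C\max_i\sum_jw_j|P(t_i,x_j)|,$$

*where $w_j$ are the weights in $x$.*

*Proof.* Work in one variable, with orthonormal Legendre polynomials $L_j$. By Fejér's theorem on Cesàro means of order two [7],

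$$K_n(x,\xi)=\sum_{j\le n}(n+1-j)(n+2-j)L_j(x)L_j(\xi)\ge0.$$

Put $h=\lfloor N/2\rfloor$ and $V=(K_{N+2h}-2K_{N+h}+K_N)/(2h^2)$. This symmetric kernel has degree at most $2N$ and reproduces polynomials of degree $N$. Hence

$$P(x)=\int V(x,\xi)P(\xi)\,d\xi=\sum_jw_jV(x,x_j)P(x_j).$$

For $n\le2N$, the integral and the quadrature sum of $K_n(x,\cdot)$ both equal $(n+1)(n+2)$. Thus $\int|V(x,\xi)|d\xi$ and $\sum_jw_j|V(x,x_j)|$ are bounded by an absolute constant. Applying the two formulas in each variable gives the assertions. ∎

Define the convex, positively homogeneous function

$$\mathcal K(m,\rho)=\sup\{-Ym-\phi\rho:\ \phi\ge Y^2/2\}. \tag{15}$$

It equals $m^2/(2\rho)$ for $\rho>0$, zero at the origin, and $+\infty$ elsewhere. For an admissible pair with nodal target $\zeta^N$, put

$$D^N(q;F)=\Gamma_F(q)-\big\langle\mathcal K(\mathcal Aq-\zeta^N,\theta+q_x)\big\rangle,\qquad E^N(F)=\sup_{q\in X_N}D^N(q;F).$$

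This is a weighted nodal version of Brenier's functional. The *discrete cost* $J^N$ is defined by (6), with $E_k^N$ in place of $E_k$.

**Lemma 4.** *Assume (12). Constants may depend on bounds for $\theta(0)$ and $C_0$.*

*(i) If $q\in X_N$ and $\theta+q_x\ge0$ at the nodes, then $\|q\|_\infty+\sup_t\|q_x(t)\|_{L^1}\le C$.*

*(ii) $E^N$ is convex and Lipschitz on $L^2(Q)$, and $\partial E^N(F)$ is the nonempty set of maximizers. A polynomial $q$ is a maximizer if and only if (14) holds for some $Y,\phi$. In that case*

$$E^N(F)=\langle\theta,\phi\rangle-\langle\zeta^N,Y\rangle. \tag{16}$$

*(iii) A maximizer, extended by zero for $t\notin[0,T]$, satisfies*

$$\|q(\cdot+s,\cdot+\xi)-q\|_{L^1(\mathbb R\times(a,a+2\ell))}\le C\tau\log(2/\tau),\qquad |s|,|\xi|\le\tau\le1,$$

*where $C$ also depends on a bound for $\|F\|_\infty$.*

*Proof.* (i) Exactness gives $\sum_jw_j(\theta+q_x)(t_i,x_j)=\ell\theta(t_i)$, and the summands are nonnegative. Apply Lemma 3 and use $q(t,a)=0$.

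(ii) The set in (i) is compact and $D^N$ is upper semicontinuous, so a maximizer exists. The function $E^N$ is the conjugate of a closed convex function with bounded domain, which gives the first assertions.

Since $\theta\ge1$, each nodal term is finite and continuous at $q=0$. The sum and chain rules for subdifferentials therefore apply [17, Theorems 23.8 and 23.9]. The supremum in (15) is attained at $(Y,\phi)$ exactly when $m+Y\rho=0$ and $\min\{\rho,\phi-Y^2/2\}=0$. Thus the optimality condition is (14). Taking $r=q$ there gives (16).

(iii) From $D^N(q;F)\ge D^N(0;F)$ and (i), we get $\langle\mathcal K\rangle\le C$. By Cauchy–Schwarz,

$$\langle|\mathcal Aq-\zeta^N|\rangle^2\le2\langle\mathcal K\rangle\,\langle\theta+q_x\rangle\le C.$$

Lemma 3 gives $\|\mathcal Aq\|_{L^1(Q)}\le C$. Now use Lemma 1 for the shift in time, and (i) for the shift in space and the strip near $t=0$. ∎

**Theorem 1.** *Assume (3), and let $N\ge2$. Then $J^N$ has a global minimizer on $L^2(Q)$, and every global minimizer is the control of a solution of (13)–(14). The controls of all solutions, for all $N$ and $\nu$, are bounded by $C$ in $L^\infty(Q)$ and form a precompact subset of $L^2(Q)$. In the reduced scheme, $J^N$ is strictly convex and the control is unique.*

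*Proof.* Each $E_k^N$ is Lipschitz and depends on finitely many moments of $F$. Hence $J^N$ is coercive and weakly sequentially lower semicontinuous, and it has a minimizer $u$.

Choose $q_2\in\partial E_2^N(f+\chi u)$. Up to an additive constant, the convex function

$$v\mapsto E_1^N(f+\chi v)-(q_2,\chi v)+\tfrac\alpha2\|v\|^2 \tag{17}$$

lies above $J^N$ and touches it at $u$. It is therefore minimal at $u$, so $\alpha u+\chi(q_1-q_2)=0$ for some $q_1\in\partial E_1^N(f+\chi u)$. By Lemma 4(ii), this is (13)–(14).

Boundedness follows from Lemma 4(i). Precompactness then follows from Lemma 4(iii) and the Kolmogorov–Riesz theorem. In the reduced scheme $J^N$ is strongly convex, and the system says that $0\in\partial J^N(u^N)$. ∎

**Remark 1.** The system can be solved by the difference-of-convex iteration of [16]. Given $u$, choose $q_2$ as above and let $u^+$ minimize (17). Both steps are finite-dimensional convex problems, and $J^N(u^+)\le J^N(u)-\frac\alpha2\|u^+-u\|^2$. The iterates lie in a compact set, and subdifferentials have closed graphs. Hence, from any starting point, every accumulation point is the control of a solution. Outside the reduced scheme we do not claim that it is a global minimizer.

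## 5 The convergence and error analysis

A quantity is *negligible* if it is $O(N^{-s})$ for every $s$. Let $I_N$ be tensor interpolation at the CGL points of order $N$. It maps $X$ into $X_N$.

**Definition 2.** Write $t=T\sin^2(\vartheta_1/2)$ and $x=a+\ell\sin^2(\vartheta_2/2)$. A family of smooth functions on $\bar Q$ is *resolved* if, for some fixed $r$ and every $n$, its derivatives of order $n$ in $(\vartheta_1,\vartheta_2)$ are bounded by $C_n\delta^{-n-r}$.

Sums and products of resolved functions are resolved. So are $\beta$, $\delta/(t+\delta)$, and $g^\delta$ whenever $g$ is bounded in $L^1$.

**Lemma 5.** *(i) If $g$ is resolved, then $\|g-I_Ng\|_{C^2(\bar Q)}$ is negligible. So is $\langle g,P\rangle-(g,P)$, provided that $P\in\mathbb P_N$ is bounded by a fixed power of $N$.*

*(ii) The function $g^\circ(t,x)=\int(G_ty_0)(x+\delta\xi)\eta_2(\xi)\,d\xi$ is resolved, uniformly in $\nu\le1$.*

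*Proof.* (i) Integration by parts in the angles bounds the Chebyshev coefficient of index $(i,j)$ by $C_n\delta^{-r}(\delta d)^{-n}$, where $d=\max\{i,j\}$. The corresponding basis polynomial and its interpolant have $C^2$ norm at most $Cd^4$. Summing over $d>N$ gives $C_nN^{6+r-(1-\gamma)n}$ for $n>6$. The second assertion follows because $\langle I_Ng,P\rangle=(I_Ng,P)$.

(ii) Time derivatives may be put on the heat kernel, or converted into space derivatives and put on the mollifier. As $\nu\le1$, this gives

$$|\partial_t^j\partial_x^lg^\circ|\le C_{j,l}\,\delta^{-l}(t+\delta^2)^{-j}.$$

In the chain rule for $\partial_{\vartheta_1}^n$, a term containing $\partial_t^j$ has at least $2j-n$ factors $dt/d\vartheta_1$. Each of them is bounded by $\sqrt{Tt}$. Every term of $\partial_{\vartheta_1}^n\partial_x^lg^\circ$ is thus bounded by $C_{n,l}\delta^{-n-l}$. ∎

By Markov's inequality, derivatives of the polynomials in Lemma 4(i) may serve as $P$.

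The next theorem is the central estimate. Both of its inequalities use the fact that averaging preserves convex constraints, an idea familiar from Krylov's work on Bellman equations [11].

**Theorem 2.** *Assume (3). Let $(\theta,\zeta)$ be admissible, let (12) hold, and let $F$ be bounded. Then*

$$|E^N(F)-E(F)|\le C\varepsilon_N,$$

*where $C$ depends on bounds for $\theta(0)$, $C_0$ and $\|F\|_\infty$, but not on $N$ or $\nu$.*

*Proof.* Both $E^N(F)$ and $E(F)$ are bounded by $C$, so we may assume that $N$ is large.

We may also assume $\nu>0$, because both are continuous in $\nu\in[0,1]$. For $E$ this was recalled in Section 2. For $E^N$, upper semicontinuity follows from compactness of the set in Lemma 4(i). Replacing $q$ by $(1-s)q$ and using concavity shows that the supremum can be restricted to those $q$ with $\theta+q_x>0$ at all nodes. There $D^N$ is continuous in $\nu$, which gives lower semicontinuity.

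Continue $y$ up to time $T+1$ with $F=0$.

*Step 1: the lower bound.* Take $p$ and $\rho$ from Lemma 2, extended by zero for $t>T$. Then

$$\mathcal Ap^\delta=\zeta^\delta-(y\rho)^\delta,\qquad p_x^\delta=\rho^\delta-(\theta\mathbf 1_{t<T})^\delta.$$

The function $p^\delta$ is resolved and belongs to $X$. Put $q=(1-\delta)I_Np^\delta\in X_N$. Since $\theta\ge1$ is nonincreasing on $[0,T]$,

$$\theta-(1-\delta)(\theta\mathbf 1_{t<T})^\delta\ge1-(1-\delta)(\mathbf 1_{t<T})^\delta\ge\beta/2.$$

By Lemma 5 and (12), at the nodes

$$\theta+q_x=(1-\delta)\rho^\delta+r_1,\qquad \mathcal Aq-\zeta^N=-(1-\delta)(y\rho)^\delta+r_2,$$

with $r_1\ge\beta/4$ and $|r_2|\le C\beta$. The function $\mathcal K$ is subadditive, and $((y\rho)^\delta)^2\le\rho^\delta(y^2\rho)^\delta$ because $\rho\ge0$. Hence

$$\mathcal K(\mathcal Aq-\zeta^N,\theta+q_x)\le\tfrac12(y^2\rho)^\delta+C\beta.$$

The right side is resolved. Since $y^2\rho$ is nonnegative, even and periodic, its mollification has integral at most $(y^2,\rho)$ over $Q$. Thus $\langle\mathcal K\rangle\le\frac12(y^2,\rho)+C\delta$.

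By (11), $|\Gamma_F(q)-\Gamma_F(p)|\le C\varepsilon_N$. Now (8) gives $E^N(F)\ge D^N(q;F)\ge E(F)-C\varepsilon_N$.

*Step 2: a smooth comparison state.* Write $y=g+h_x$, where $g(t)=G_ty_0$ and

$$h_t-\nu h_{xx}=\int_a^xF-\tfrac12y^2,\qquad h(0)=0.$$

The right side is periodic and bounded by $C$. Define

$$\tilde y=g^\circ+h_x^\delta,\qquad \tilde\phi=\tfrac12(y^2)^\delta+\frac{C_1\delta}{t+\delta}.$$

Both are resolved by Lemma 5, and $\tilde y$ vanishes at $x=a,b$. The difference $\tilde y-y^\delta=g^\circ-g^\delta$ solves the heat equation, and Lemma 1 gives

$$|\tilde y-y^\delta|\le C\delta/(t+\delta). \tag{18}$$

By Jensen's inequality, $(y^\delta)^2\le(y^2)^\delta$. So for a suitable $C_1\le C$,

$$\tilde\phi\ge\tfrac12\tilde y^2,\qquad \tilde y_t+\tilde\phi_x-\nu\tilde y_{xx}=F^\delta.$$

*Step 3: the upper bound.* Let $q$ maximize $D^N(\cdot;F)$. Use $(\tilde y,\tilde\phi)$ in (15) at every node:

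$$E^N(F)\le\Gamma_F(q)+\langle\tilde y,\mathcal Aq-\zeta^N\rangle+\langle\tilde\phi,\theta+q_x\rangle.$$

By (12) and Lemma 5, replacing $\zeta^N$ by $\zeta^\delta$ and the sums by integrals costs at most $C\delta$. Integration by parts yields

$$E^N(F)\le\int_\Omega(y_0-\tilde y(0))\,q(0)\,dx+(F-F^\delta,q)+(\tilde\phi,\theta)-(\tilde y,\zeta^\delta)+C\delta.$$

We estimate the four terms in turn.

For the first, $|h(t)|\le Ct$ and the primitive of $y_0$ is Lipschitz. Hence $y_0-\tilde y(0)$ is the derivative of a function bounded by $C\delta$. By Lemma 4(i), this term is at most $C\delta$.

In the second, integrate over a full period and move the translations from $F$ to $q$. Lemma 4(iii) bounds it by $C\varepsilon_N$.

The third equals $\frac12(\theta,y^2)+O(\varepsilon_N)$, because $y$ is bounded and $\theta$ is Lipschitz and independent of $x$.

In the fourth, (18) allows us to replace $\tilde y$ by $y^\delta$ at cost $C\varepsilon_N$. The product $(y^\delta,\zeta^\delta)$ is an average of the integrals

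$$\frac12\int_0^T\!\!\int_a^{a+2\ell}y(t+s,x+\xi)\,\zeta(t+s',x+\xi')\,dx\,dt,\qquad 0\le s,s'\le\delta,\quad|\xi|,|\xi'|\le\delta.$$

Replacing $\xi$ by $\xi'$ costs $C\delta$, since $\zeta(t,\cdot)$ has bounded variation. Next replace $s$ by $s'$. For the part $g$ of $y$, this costs $C\int_0^T\min\{2,\delta/t\}dt\le C\varepsilon_N$. For the part $h_x$, integration by parts in $x$ and Lemma 1 bound the cost by

$$C\sup_t\|h(t+s)-h(t+s')\|_\infty\le C\varepsilon_N.$$

What remains is $(y,\zeta)+O(\delta)$. Altogether, $E^N(F)\le E(F)+C\varepsilon_N$. ∎

We can now prove the main result.

**Theorem 3.** *Assume (3), and let $u^N$ be a global minimizer of $J^N$. For all $N\ge2$ and all $\nu\in[0,1]$,*

$$0\le J(u^N)-J^*\le CN^{-\gamma}\log N,\qquad |J^N(u^N)-J^*|\le CN^{-\gamma}\log N. \tag{19}$$

*Suppose that $N\to\infty$ and $\nu_N\to\nu\in[0,1]$ in any manner, with the other data fixed. Then $(u^N)$ is precompact in $L^2(Q)$, and every limit point is globally optimal for viscosity $\nu$.*

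*If $z=0$, the optimal control $\bar u$ is unique and $\|u^N-\bar u\|\le C\varepsilon_N^{1/2}$.*

*Proof.* By Theorem 1 and Corollary 1, both $u^N$ and an optimal control $\bar u$ are bounded by $C$. Theorem 2 gives

$$J^*\le J(u^N)\le J^N(u^N)+C\varepsilon_N\le J^N(\bar u)+C\varepsilon_N\le J^*+2C\varepsilon_N,$$

which proves (19).

Precompactness is part of Theorem 1. If $u^N\to u$ along a subsequence, the facts of Section 2 give

$$J_\nu(u)=\lim J_{\nu_N}(u^N)\le\lim J_{\nu_N}(v)=J_\nu(v)$$

for every bounded $v$.

If $z=0$, then (9) for the pair $(1,0)$ shows that $J-\frac\alpha2\|\cdot\|^2$ is convex. This persists in the limit $\nu=0$. Hence $\frac\alpha2\|u-\bar u\|^2\le J(u)-J^*$ for all bounded $u$. ∎

The next theorem concerns all solutions of the algebraic system, whether or not they minimize $J^N$.

**Theorem 4.** *Assume (3). Take any solution of (13)–(14), and let $y=y[f+\chi u^N]$.*

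*(i) In the scheme with two parts, every $\lambda$-Lipschitz function $\psi$ on $\bar Q$ that vanishes at $x=a,b$ satisfies*

$$|\langle Y_1,\psi\rangle-(y,\psi)|\le C\lambda\varepsilon_N,\qquad \|Y_1-\psi\|_N^2\le\|y-\psi\|^2+C(1+\lambda)^2\varepsilon_N.$$

*(ii) If $\nu>0$, then $\|\nabla J(u^N)\|\le C(\varepsilon_N/\nu)^{1/2}$. For fixed $\nu>0$ and $N\to\infty$, every sequence of discrete controls has limit points, and each of them solves the optimality system.*

*Proof.* Put $F=f+\chi u^N$.

(i) Let $(\hat\theta,\hat\zeta)$ be another admissible pair, with functionals $\hat E$ and $\hat E^N$. Using $(Y_1,\phi_1)$ in (15), together with the second line of (14), gives

$$\hat E^N(F)\le\langle\hat\theta,\phi_1\rangle-\langle\hat\zeta^N,Y_1\rangle.$$

Subtract (16) and apply Theorem 2 to both pairs:

$$\hat E(F)-E_1(F)\le\langle\hat\theta-\theta_1,\phi_1\rangle-\langle\hat\zeta^N-\zeta_1^N,Y_1\rangle+C\varepsilon_N.$$

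For $\lambda=1$, the pairs $(\theta_1,\zeta_1\pm\psi)$ are admissible, and the nodal targets $\zeta_1^N\pm\psi$ satisfy (12). They give the first estimate, and general $\lambda$ follows by scaling.

The pair $(\theta_1-1,\zeta_1)$ gives $\|Y_1\|_N^2\le2\langle\phi_1\rangle\le\|y\|^2+C\varepsilon_N$. By Jackson's theorem, $\|\psi\|_N^2\le\|\psi\|^2+C\lambda^2/N$. Expanding the square gives the second estimate.

(ii) Put $v=q_k-\nabla E_k(F)$. It is bounded by $C$, by (10) and Lemma 4(i). For $0<s\le1$, Theorem 2 and (9) give

$$s(q_k,v)\le E_k^N(F+sv)-E_k^N(F)\le s(\nabla E_k(F),v)+C\nu^{-1}s^2\|v\|^2+C\varepsilon_N.$$

Taking for $s$ a small multiple of $\nu$, we obtain

$$\|q_k-\nabla E_k(F)\|^2\le C\varepsilon_N/\nu. \tag{20}$$

The bound on $\nabla J$ follows from (6) and (13). The last assertion follows from Theorem 1 and the continuity of $\nabla J$. ∎

For $\nu=0$, part (i) shows that the complementarity condition selects the entropy solution. We now show that it does not destroy spectral accuracy.

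**Theorem 5.** *Fix $\nu>0$. Let $z\in C^\infty(\bar Q)$ vanish at $x=a,b$, and use the Lipschitz option or, if $z=0$, the reduced scheme. Let $\bar u$ be a stationary control with $J''(\bar u)$ injective. Suppose that its state $\bar y$ and its adjoints $\bar p_k$ from (7) belong to $C^\infty(\bar Q)$. If solutions of (13)–(14) satisfy $u^N\to\bar u$ in $L^2(Q)$, then $\|u^N-\bar u\|=O(N^{-s})$ for every $s$.*

*Proof.* In this proof constants may depend on $\nu$ and $\bar u$. Put

$$\bar F=f+\chi\bar u,\qquad e_k=q_k-I_N\bar p_k,\qquad \lambda=\|e_1\|+\|e_2\|,\qquad v=u^N-\bar u,$$

with $e_2=0$ in the reduced scheme. Then $v=\chi v$, and $v=-\chi(e_1-e_2)/\alpha$ up to a negligible term. By (20), $\lambda\to0$.

It suffices to show that $\lambda$ is negligible. Suppose instead that $\lambda\ge N^{-s}$ along a subsequence, for some $s$. Negligible terms are then $o(\lambda^2)$. We omit the index $k$ where possible.

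The function $\bar\rho=\theta+\bar p_x$ satisfies

$$-\bar\rho_t-\nu\bar\rho_{xx}-(\bar y\bar\rho)_x=\kappa-\zeta_x\ge0,$$

with $\bar\rho_x=0$ at $x=a,b$ and $\bar\rho(T)\ge1$. Hence $\bar\rho\ge e^{-T\|\bar y_x\|_\infty}$.

Put $\mathcal L=\mathcal A+\bar y\partial_x$ and, at the nodes,

$$\rho=\theta+q_x,\qquad d=Y-\bar y,\qquad \sigma=\phi-\tfrac12Y^2+\tfrac12d^2.$$

Complementarity gives $\sigma\ge d^2/2$ and $\rho\sigma=\rho d^2/2$. Subtract (7) and (4) from (14). Up to negligible terms,

$$\mathcal Le=-\rho d,\qquad e_x=\rho-\bar\rho\quad\text{at the nodes}, \tag{21}$$

$$\langle d,\mathcal Lr\rangle+\langle\sigma,r_x\rangle+(v,r)=0\quad\text{for bounded }r\in X_N. \tag{22}$$

Take $r=e$, as in the Lasry–Lions uniqueness argument [12]. This gives $\frac12\langle\rho,d^2\rangle+\langle\bar\rho,\sigma\rangle=(v,e)$, up to a negligible multiple of $1+\langle\sigma\rangle$. Therefore

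$$\langle\rho,d^2\rangle+\langle\sigma\rangle+\|d\|_N^2\le C\lambda^2. \tag{23}$$

By (21), Cauchy–Schwarz and Lemma 3, $\|\mathcal Ae\|_{L^1}\le C\lambda+C\|e_x\|_{L^1}$.

The heat kernel is square integrable on bounded time intervals, and its space derivative is integrable. So $\mathcal A^{-1}$ is compact from $L^1(Q)$ into $L^2(Q)\cap L^1(0,T;W^{1,1})$. Ehrling's lemma gives $\|e_x\|_{L^1}\le\eta\|\mathcal Ae\|_{L^1}+C_\eta\|e\|$ for every $\eta>0$. Hence

$$\|\mathcal Ae\|_{L^1}+\|e_x\|_{L^1}\le C\lambda.$$

Along a further subsequence, $e_k/\lambda\to\hat e_k$ and $v/\lambda\to\hat v$ in $L^2(Q)$, where

$$\|\hat e_1\|+\|\hat e_2\|=1,\qquad \alpha\hat v+\chi(\hat e_1-\hat e_2)=0.$$

By (23), we may also assume that $\langle d/\lambda,g\rangle\to(w,g)$ for all $g\in C(\bar Q)$, with some $w\in L^2(Q)$. Dividing (22) by $\lambda$ gives $(w,\mathcal Lr)+(\hat v,r)=0$ for every polynomial $r\in X$. These polynomials are dense in $X$, and $\mathcal LX=L^2(Q)$. Thus $w=y'[\bar F]\hat v$.

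Next,

$$\langle|\rho-\bar\rho|,|d|\rangle\le\langle|\rho-\bar\rho|\rangle^{1/2}\langle\rho+\bar\rho,d^2\rangle^{1/2}\le C\lambda^{3/2}.$$

By (21) and Lemma 5, $(\mathcal Le/\lambda,g)\to-(\bar\rho w,g)$ for smooth $g$. The $L^1$ bound on $\mathcal Le/\lambda$ extends this to continuous $g$.

Choose $g=y'[\bar F]h$ with $h\in L^2(Q)$, so that $(\mathcal Le,g)=-(e,h)$. By (9), we obtain $\hat e_k=E_k''(\bar F)\hat v$. Consequently $J''(\bar u)\hat v=0$. Injectivity gives $\hat v=0$ and hence $\hat e_1=\hat e_2=0$, a contradiction. ∎

By parabolic regularity on the circle, the smoothness hypothesis holds if $\omega=\Omega$ and the odd periodic extensions of $y_0$, $f$ and $z$ are smooth.

## 6 Examples

Both examples are worked analytically, and no computations are reported.

**Example 1 (the exponent cannot exceed one).** Let $\Omega=\omega=(-1,1)$, $T=\alpha=1$, $y_0=0$ and $z=x-\operatorname{sign}x$. For $\nu>0$ put

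$$P(t)=-\int_0^{1-t}G_sz\,ds,\qquad f=P.$$

Then $P\in X$, $\mathcal AP=z$ and $|P|\le1$, so (3) holds with $B$ independent of $\nu$. Since $z_x\le1$, we have $1+P_x\ge0$. Taking $r=P$ in (4) gives

$$J(u)=\tfrac12\|z\|^2+\tfrac12\|P\|^2+\tfrac12(y^2,1+P_x)+\tfrac12\|u+P\|^2.$$

The control $-P$ has state zero. Hence it is optimal, and $J(u)-J^*\ge\frac12\|u+P\|^2$.

As $\nu\to0$, $P\to-(1-t)z$ in $L^2(Q)$. The orthonormal Legendre coefficients of $\operatorname{sign}x$ have exact order $1/n$ for odd $n$. So there is $c>0$ such that, for every $N$ and all sufficiently small $\nu$,

$$J(u)-J^*\ge c/N\qquad\text{for all }u\in\mathbb P_N.$$

Thus no method with polynomial controls satisfies (19) with an exponent larger than one.

**Example 2 (the test problems of [15]).** All four have bounded initial states, $f=0$, and time-independent targets of bounded variation. Theorems 1, 3 and 4 apply to them, including the two with discontinuous data.

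In the first, $\omega=\Omega$, $T=\alpha=1$, $y_0=\sin4\pi x$ and $z=0$. We take $\Omega=(0,1)$. The reduced scheme has a unique control, with error $O(\varepsilon_N^{1/2})$ uniformly in $\nu$. Since $J''\ge\alpha$ by (9), Theorem 5 also gives spectral accuracy for each fixed $\nu>0$.

The dual functional also provides a check on computed costs. By (4) and (15), every $q\in X$ gives

$$J^*\ge\int_0^1y_0\,q(0)\,dx-\tfrac12\|q\|^2-\int_Q\mathcal K(\mathcal Aq,1+q_x).$$

Let $\nu=0.01$, $r=1-t$ and $q=r\sin(4\pi x)/(4\pi)$. We have $16\pi^2\nu<1.6$ and

$$\int_0^1\frac{\sin^24\pi x}{1+r\cos4\pi x}\,dx=\frac1{1+\sqrt{1-r^2}}\le\frac{1+r^2}2.$$

Therefore

$$J^*\ge\frac1{8\pi}-\frac1{192\pi^2}-\frac1{64\pi^2}\int_0^1(1+1.6r)^2(1+r^2)\,dr>0.031.$$

The values $0.0297$ and $0.0290$ reported in [15, Table 1] for $N=30$ and $N=40$ lie below this bound. On $\Omega=(0,1)$ they are thus not the cost of any control.

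## 7 Conclusions

Splitting the adjoint and imposing the flux relation by complementarity gives a space–time CPS method that is always solvable. Under (3), its global minimizers are nearly optimal at a rate that is independent of the viscosity and has an almost optimal exponent. For fixed positive viscosity it has no spurious limits, and it is spectrally accurate at smooth nondegenerate solutions. These results concern the modified system (13)–(14), not the original system of [15]. For nonzero targets, the efficient global minimization of the discrete cost is not addressed here.
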